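# Moments of Polynomials in Operator Stable Vectors and Hilbert's Fourteenth Problem

Claude

*Autonomous unpublished manuscript*

Finitely many marginals of an operator stable vector decide which moments of every linear statistic exist. This paper asks whether the same is true of polynomial statistics. For a full operator stable law with no normal component, we find exactly which moments of any polynomial are finite, and we show that the eigenvalues and eigenvectors of a polynomial sample moment matrix recover this information. In the plane, a finite list of polynomials always accounts for the tails of all the others. In three dimensions, an explicit stable law has no such list. For a sum of $N$ independent nonnormal stable factors with generic loadings in $\mathbb R^d$, a finite list exists for every choice of stable indices if and only if $(d-2)N<d^2$.

AMS subject classifications: 60E07, 62H12, 62G32, 13A50.

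Key words and phrases: operator stable laws; heavy tails; polynomial statistics; factor models; finite generation.

## 1. INTRODUCTION

The operator stable laws of Sharpe [17] allow tail thickness to depend on direction. The moments of these laws, and of the laws attracted to them, were studied by Hudson *et al.* [4] and Meerschaert [9]. Meerschaert and Scheffler [10] showed that $d$ suitable marginals determine the moment behavior of every linear combination of the components, and they estimated these marginals from the sample covariance matrix. For nonlinear statistics, Samorodnitsky and Taqqu [15] determine when a product of powers of jointly stable variables is integrable. Kifer and Varadhan [6] find the tails of polynomials in independent heavy tailed variables.

Light tails can hide in a polynomial just as they can hide in a direction. Let $Z_1,Z_2,Z_3$ be independent Cauchy variables and put $U=Z_1+Z_3$ and $V=Z_2+Z_3$. Every nonzero linear form in $(U,V)$ has tail index $1$, and every nonzero quadratic form has index $1/2$. Almost every cubic form has index $1/3$. But $UV(U-V)$ has index $1/2$, because a large value of one $Z_j$ affects only two of its three factors. To describe the tails of all polynomials we must therefore add $U-V$ to the marginals $U$ and $V$. For other laws we must add nonlinear polynomials. Does this process always stop?

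In this paper we answer that question. We first compute the moment index of an arbitrary polynomial in a full operator stable vector with no normal component, and we extend the estimator of [10] to these indices. We then show that the process always stops in $\mathbb R^2$ but need not stop in $\mathbb R^3$. For stable factor models with generic loadings we locate the boundary exactly. In $\mathbb R^3$, eight such factors always admit a finite list, while nine factors with a common index never do.

The explanation is that polynomials, graded by their sensitivity to each factor, form the ring of invariants that Nagata [14] used to settle Hilbert's fourteenth problem. The positive half of our classification then follows from theorems of Castravet and Tevelev [1] and Mukai [13]. Beyond the boundary, Mukai [12] proved that this ring is not finitely generated. His result concerns all the gradings at once, whereas a probability law fixes one combination of them. We give a further argument that produces a single law with no finite list.

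We close with an application in which the eigenvalues count the factors of a stable model, even when the factors outnumber the observed variables.

## 2. RESULTS

Let $X$ be operator stable on $\mathbb R^d$ with exponent $B$ and Lévy measure $\phi$. Throughout, operator stable laws are assumed to be full and to have no normal component. Then every eigenvalue of $B$ has real part greater than $1/2$, the support $\Sigma\subset\mathbb R^d\setminus\{0\}$ of $\phi$ spans $\mathbb R^d$, and

$$\phi(e^{sB}A)=e^{-s}\phi(A) \tag{2.1}$$

for all real $s$ and Borel sets $A$; see Jurek and Mason [5]. The moment index of a real polynomial $f$ is

$$\rho(f)=\sup\{r>0: E|f(X)|^r<\infty\}.$$

Choose linear coordinates in which $B$ is block diagonal, the eigenvalues in each block having a common real part. The *weight* $w_i$ of the coordinate $x_i$ is the real part belonging to its block, and the weight of a monomial $x^\beta$ is $\sum\beta_iw_i$. Every polynomial is a sum of components of pure weight. For $f\ne0$, let $a(f)$ be the largest $w$ such that, for some multi-index $\beta\geqslant0$, the component of weight $w$ of $\partial^\beta f$ does not vanish identically on $\Sigma$. Put $a(0)=0$.

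THEOREM 1. *Suppose $X$ is full and operator stable with no normal component. For every polynomial $f$ and every $r>0$, we have $E|f(X)|^r<\infty$ if and only if $r\,a(f)<1$. In particular, $\rho(f)=1/a(f)$.*

For example, let $X$ be $\alpha$-stable and let $f$ be a form (a homogeneous polynomial) of degree $m\geqslant1$. Then $\rho(f)=\alpha/(m-\mu)$, where $\mu$ is the least order of vanishing of $f$ on the support of the spectral measure. In general, a nonconstant polynomial has a derivative of degree one, so that $a(f)>1/2$.

Next we estimate these indices. Let $1,f_1,\dots,f_q$ be linearly independent polynomials, let $F=(f_1,\dots,f_q)'$, and write $f_\theta=\langle F,\theta\rangle$ for $\theta\in\mathbb R^q$. The sets $V(c)=\{\theta:a(f_\theta)\leqslant c\}$, $c\geqslant0$, are nested subspaces. Let $c_i$ be the least $c$ with $\dim V(c)\geqslant i$, and let $\pi_i$ be orthogonal projection onto $V(c_i)$.

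THEOREM 2. *Let $X_1,X_2,\dots$ be independent copies of the vector $X$ in Theorem 1, and let $\lambda_{n1}\leqslant\cdots\leqslant\lambda_{nq}$ be the eigenvalues of $M_n=\sum_{l\leqslant n}F(X_l)F(X_l)'$. Then $2\log n/\log\lambda_{ni}\to1/c_i$ almost surely for every $i$. If $c_i<c_{i+1}$, and $\pi_{ni}$ is orthogonal projection onto the span of the first $i$ eigenvectors, then for every $\varepsilon>0$*

$$\|\pi_{ni}-\pi_i\|=O(n^{-(c_{i+1}-c_i)+\varepsilon})\qquad\textit{almost surely.}$$

Now we come to the main question. Call a finite list of polynomials $g_1,\dots,g_L$ a *complete system* for a random vector if every polynomial $f$ is a linear combination of products $g^\gamma=g_1^{\gamma_1}\cdots g_L^{\gamma_L}$, each satisfying $\rho(g^\gamma)\geqslant\rho(f)$. In such an expansion $\rho(f)$ is the index of the heaviest term, so the joint moments of $g_1,\dots,g_L$ determine every moment index. Theorem 1 of [10] is the corresponding statement for linear $f$.

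THEOREM 3. *Every full operator stable law on $\mathbb R^2$ with no normal component has a complete system. If $Z_1,\dots,Z_9$ are independent nondegenerate $\alpha$-stable variables, $0<\alpha<2$, then the stable vector $\sum_{j=1}^9Z_j\,(1,j,j^3)'$ in $\mathbb R^3$ has none.*

To see where the change occurs, consider the factor model

$$X=Z_1v_1+\cdots+Z_Nv_N. \tag{2.2}$$

The loadings $v_j$ are nonzero vectors spanning $\mathbb R^d$, and the $Z_j$ are independent nondegenerate stable variables with indices $\alpha_j\in(0,2)$. A polynomial in $X$ is a polynomial in the operator stable vector $(Z_1,\dots,Z_N)$, so Theorems 1 and 2 apply. The Lévy measure of that vector lives on the coordinate axes and charges each of them. Hence, in agreement with [6],

$$\frac1{\rho(f)}=\max_j\frac{\deg_jf}{\alpha_j}, \tag{2.3}$$

where $\deg_jf$ is the degree in $t$ of the polynomial $f(x+tv_j)$.

Call the loadings *generic* if $v_1,\dots,v_d$ is a basis and the $d(N-d)$ coordinates of the other loadings in this basis are algebraically independent over $\mathbb Q$. Lebesgue almost every choice is generic. The condition does not depend on the order of the loadings, since it says that the ratios of the maximal minors of the loading matrix generate a field of transcendence degree $d(N-d)$.

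THEOREM 4. *Let $N\geqslant d\geqslant2$ and suppose the loadings in (2.2) are generic. The following are equivalent.*

(i) $(d-2)N<d^2$.

(ii) *One finite list of polynomials is a complete system for every choice of $\alpha_1,\dots,\alpha_N$.*

(iii) *For every choice of $\alpha_1,\dots,\alpha_N$ there is a complete system.*

*If $(d-2)N=d^2$, there is no complete system when the indices are equal.*

Thus any number of factors is allowed in the plane. The largest number allowed is $8$, $7$, $8$ for $d=3,4,5$, and $d+2$ for $d\geqslant6$.

## 3. PROOFS

Fix $m$, and let $\mathscr P$ be the space of polynomials of degree at most $m$. Following Hörmander [3], put

$$\tilde f(v)=\Big(\sum_\beta|\partial^\beta f(v)|^2\Big)^{1/2}.$$

Then $\|f\|=\tilde f(0)$ is a norm on $\mathscr P$, and $\tilde f(v)=\|f(\cdot+v)\|$. The letters $c,C$ denote positive constants that may change from line to line.

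LEMMA 1. *For each $f\neq0$ there is a constant $C$ such that $\tilde f(u+v)\leqslant C\tilde f(u)\tilde f(v)$ for all $u,v$.*

*Proof.* Choose a basis $h_1,\dots,h_s$ for the span of the $\partial^\beta f$ from among these derivatives. Then $\|h_i(\cdot+v)\|\leqslant\tilde f(v)$. By Taylor's formula $f(\cdot+u)=\sum b_i(u)h_i$, and by equivalence of norms $\sum|b_i(u)|\leqslant C\tilde f(u)$. Translate this identity by $v$ and take norms. ∎

Give $\mathbb R^d$ an inner product for which $\langle Bx,x\rangle>0$ when $x\ne0$, as Lyapunov's theorem permits. Let $K$ be its closed unit ball and let $Q=e^BK\setminus K$. The sets $e^{kB}Q$, $k\geqslant0$, partition $K^c$. By (2.1), $\Sigma$ is a union of orbits $\{e^{sB}v:s\in\mathbb R\}$. Each orbit spends an interval of time in the interior of $K$, and another in the interior of $Q$. A polynomial that vanishes during such an interval vanishes on the whole orbit, by analyticity in $s$.

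Let $\mathscr E$ be the finite dimensional space of restrictions to $\Sigma$ of vectors $(h_\beta)_{|\beta|\leqslant m}$ with entries in $\mathscr P$, equipped with any norm. Define

$$Jf=(\partial^\beta f|_\Sigma)_{|\beta|\leqslant m},\qquad Uh=h\circ e^B,$$

so that $|Jf(v)|=\tilde f(v)$ on $\Sigma$. Let $\mathscr E_w$ consist of the restrictions of vectors whose entries have pure weight $w$. This space is $U$-invariant, and the eigenvalues of $U$ on it have modulus $e^w$. Therefore $\mathscr E=\bigoplus_w\mathscr E_w$, and $a(f)$ is the largest $w$ for which $(Jf)_w\ne0$.

The Jordan form of $U$ gives two estimates for $\eta>0$ and all $k\geqslant0$. For fixed $f\neq0$,

$$c\,e^{ka(f)}\leqslant\|U^kJf\|\leqslant Ce^{k(a(f)+\eta)}. \tag{3.1}$$

Uniformly in $h\in\mathscr E$ and $w$,

$$\|U^kh\|\geqslant c\,e^{k(w-\eta)}\|h_w\|. \tag{3.2}$$

LEMMA 2. *There is a $\delta>0$ such that, for all $f\in\mathscr P$ and all integers $k\geqslant0$,*

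$$P\big[\,|f(X)|\geqslant\delta\|U^kJf\|\,\big]\geqslant\delta e^{-k}.$$

*Proof.* We use the following observation twice. Let $\nu$ be a finite measure, and suppose that no nonzero member of a finite dimensional normed space of functions vanishes $\nu$-almost everywhere. Then for some $\delta>0$ every member $h$ satisfies $\nu\{|h|\geqslant\delta\|h\|\}\geqslant\delta$. Otherwise a convergent sequence of unit vectors would tend to zero in measure.

Write $X=X'+X''$ in distribution, with independent summands, where $X''$ is compound Poisson with Lévy measure $\phi|_{K^c}$. The points of $\Sigma$ interior to $K$ span $\mathbb R^d$, so they contain a basis $u_1,\dots,u_d$. Splitting off from $X'$ the compound Poisson sum of its jumps near $u_i$ shows that the support of $X'$ is closed under adding $u_i$. This support therefore contains a set $x_0+\mathbb Nu_1+\cdots+\mathbb Nu_d$, on which no nonzero polynomial vanishes identically. The observation, applied to $\mathscr P$, gives $\delta_1>0$ with

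$$P\big[\,|f(X'+v)|\geqslant\delta_1\tilde f(v)\,\big]\geqslant\delta_1\qquad\text{for all }f\in\mathscr P,\ v\in\mathbb R^d.$$

A member of $\mathscr E$ that vanishes $\phi$-almost everywhere on $Q$ vanishes on $\Sigma\cap\operatorname{int}Q$, and hence on $\Sigma$. The observation, applied to $\mathscr E$, and (2.1) give $\delta_2>0$ with

$$\phi\{v\in e^{kB}Q:\tilde f(v)\geqslant\delta_2\|U^kJf\|\}\geqslant\delta_2e^{-k}.$$

Restricting to the event that $X''$ has exactly one jump, we obtain

$$P\big[\,|f(X)|\geqslant\delta_1\delta_2\|U^kJf\|\,\big]\geqslant e^{-\phi(K^c)}\delta_1\delta_2e^{-k}.\qquad∎$$

*Proof of Theorem 1.* We may assume that $f\in\mathscr P$ is nonconstant. Write $a=a(f)$. Lemma 2 and (3.1) give $P[|f(X)|\geqslant ce^{ka}]\geqslant\delta e^{-k}$. If $ra\geqslant1$, then $y^rP[|f(X)|\geqslant y]$ does not tend to zero as $y\to\infty$, so the moment is infinite.

If $ra<1$, choose $\eta>0$ with $r(a+\eta)<1$. By (2.1) and (3.1),

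$$\int_{K^c}\tilde f^{\,r}\,d\phi=\sum_{k\geqslant0}e^{-k}\int_Q|U^kJf|^r\,d\phi\leqslant C\sum_{k\geqslant0}e^{-k+kr(a+\eta)}<\infty. \tag{3.3}$$

Theorem 25.3 of Sato [16] states that if $g\geqslant0$ is measurable, locally bounded, and satisfies $g(u+v)\leqslant Cg(u)g(v)$, then an infinitely divisible law integrates $g$ if and only if its Lévy measure integrates $g$ outside the unit ball. By Lemma 1 this applies to $g=\tilde f^{\,r}\geqslant|f|^r$. ∎

*Proof of Theorem 2.* Take $m$ large enough that all $f_i\in\mathscr P$. Choose an orthonormal basis $b_1,\dots,b_q$ adapted to the subspaces $V(c)$, and write $\theta^{(i)}=\langle\theta,b_i\rangle$. Then $a(f_\theta)=\max\{c_i:\theta^{(i)}\ne0\}$ for $\theta\neq0$. Put $|\theta|_n^2=\sum_in^{2c_i}(\theta^{(i)})^2$. We claim that for every $\varepsilon>0$, almost surely for all large $n$,

$$n^{-\varepsilon}|\theta|_n^2\leqslant\langle M_n\theta,\theta\rangle\leqslant n^{\varepsilon}|\theta|_n^2\qquad\text{for all }\theta. \tag{3.4}$$

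For $0<r<1/c_i<2$, Theorem 1 and the Marcinkiewicz–Zygmund strong law give $\sum_{l\leqslant n}f_{b_i}(X_l)^2=o(n^{2/r})$ almost surely. The upper bound follows by the Cauchy–Schwarz inequality. In particular, $\max_{l\leqslant n}\|F(X_l)\|=o(n^A)$ almost surely, where $A=c_q+1$.

For the lower bound, fix $0<\eta<1/2$, let $k=\lfloor(1-\eta)\log n\rfloor$, and put $\nu_n(\theta)=\|U^kJf_\theta\|$. The linear functional $\theta^{(i)}$ vanishes whenever $(Jf_\theta)_w=0$ for all $w\geqslant c_i$. Hence

$$|\theta^{(i)}|\leqslant C\sum_{w\geqslant c_i}\|(Jf_\theta)_w\|.$$

By (3.2), $\nu_n(\theta)\geqslant ce^{k(c_i-\eta)}|\theta^{(i)}|$ for every $i$, and therefore

$$\nu_n(\theta)\geqslant c\|\theta\|,\qquad \nu_n(\theta)\geqslant cn^{-A\eta}|\theta|_n. \tag{3.5}$$

The set $\{\nu_n=1\}$ lies in a fixed ball, so it contains an $n^{-A}$-net with $O(n^{Aq})$ points. By Lemma 2, the probability that $\max_{l\leqslant n}|f_\theta(X_l)|<\delta$ at some point of the net is $O(n^{Aq}\exp(-\delta n^\eta))$, which is summable. Moving to the nearest net point changes this maximum by $o(1)$, uniformly in $\theta$. Thus, almost surely for all large $n$,

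$$\langle M_n\theta,\theta\rangle\geqslant(\delta/2)^2\nu_n(\theta)^2\qquad\text{for all }\theta.$$

Taking $\eta$ small in (3.5) proves (3.4).

The Courant–Fischer theorem now gives $n^{2c_i-\varepsilon}\leqslant\lambda_{ni}\leqslant n^{2c_i+\varepsilon}$ eventually. If $c_i<c_{i+1}$ and $\theta$ is a unit vector in the range of $\pi_{ni}$, then

$$n^{2c_{i+1}-\varepsilon}\|(I-\pi_i)\theta\|^2\leqslant\langle M_n\theta,\theta\rangle\leqslant n^{2c_i+\varepsilon}.$$

Since the two projections have equal rank, $\|\pi_{ni}-\pi_i\|=\|(I-\pi_i)\pi_{ni}\|$, and the rate follows. ∎

We turn to the model (2.2). For a nonzero form $f$ of degree $m$, let $\mu_j(f)$ be its order of vanishing at $v_j$. The identity $f(x+tv_j)=t^mf(v_j+x/t)$ shows that

$$\deg_jf=m-\mu_j(f).$$

Both $\deg_j$ and $\mu_j$ are additive on products. All our negative results rest on the next lemma.

LEMMA 3. *Let $\xi_1,\dots,\xi_N\in(0,1)$, and suppose $\alpha_j=\kappa(1-\xi_j)$ for a constant $\kappa>0$. Let $\Gamma\subset\mathbb C^d$. Suppose there are real forms $f_n$ of degrees $m_n\geqslant1$, none vanishing identically on $\Gamma$, with $\liminf_n\mu_j(f_n)/m_n\geqslant\xi_j$ for all $j$. If (2.2) has a complete system, then there are finitely many nonconstant forms $g_l$, none vanishing identically on $\Gamma$, and numbers $\tau_l>0$ such that*

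$$\sum_l\tau_l\deg g_l=1,\qquad\sum_l\tau_l\,\mu_j(g_l)\geqslant\xi_j\quad\textit{for all }j. \tag{3.6}$$

*Proof.* The inequality $\deg_jf\leqslant k$ says that the $(k+1)$st derivative of $f$ in direction $v_j$ is zero, so it passes to the homogeneous components of $f$. By (2.3) and additivity, we may replace a complete system by the nonconstant homogeneous components of its members.

Each $f_n$ is then a linear combination of products $g^\gamma$ of degree $m_n$ with $\rho(g^\gamma)\geqslant\rho(f_n)$. One of these products, say $g^{\gamma(n)}$, does not vanish identically on $\Gamma$, and neither does any of its factors. By (2.3),

$$\deg_jg^{\gamma(n)}\leqslant\alpha_j/\rho(f_n)\leqslant(1-\xi_j)m_n(1+o(1)).$$

Let $\tau$ be a limit point of the bounded sequence $\gamma(n)/m_n$, and discard the indices with $\tau_l=0$. ∎

*Proof of Theorem 3.* First let $d=2$. The pure weight components $f_w$ of $f$ satisfy $a(f)=\max_wa(f_w)$, so it is enough to expand a polynomial $f\neq0$ of pure weight $w$. Let $\operatorname{ord}_vf$ be the least weight of a monomial occurring in $x\mapsto f(v+x)$. This is nonnegative and additive on products, and by definition

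$$a(f)=w-\min_{v\in\Sigma}\operatorname{ord}_vf. \tag{3.7}$$

If no nonzero polynomial vanishes on $\Sigma$, then $a(f)=w$, and $x_1,x_2$ form a complete system.

Otherwise fix a nonzero polynomial $p$ vanishing on $\Sigma$. By analyticity, the ideal of polynomials vanishing on an orbit $O\subset\Sigma$ is prime, so it contains an irreducible factor $g_O$ of $p$. The orbit is infinite, and coprime polynomials in two variables have finitely many common zeros. Hence $g_O$ generates the ideal. The polynomial $g_O\circ e^B$ lies in this ideal and has the same degree as $g_O$, so it is a scalar multiple of $g_O$. Thus $g_O$ has pure weight. Up to scalars there are finitely many $g_O$, and we claim that together with $x_1,x_2$ they form a complete system.

Write $f=hG$, where $G$ is a product of powers of the $g_O$ and $h$ is divisible by none of them. Then $h$ has pure weight. Choose $v\in\Sigma$ minimizing $\operatorname{ord}_vG$, and a derivative $\partial^\beta G(v)\ne0$ that attains this order. Neither $h$ nor $\partial^\beta G$ vanishes identically on the orbit of $v$, so we may move $v$ along the orbit until both are nonzero. Then $\operatorname{ord}_vf=\min_{u\in\Sigma}\operatorname{ord}_uG$. For each monomial $x^\gamma$ of $h$, (3.7) gives

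$$a(x^\gamma G)\leqslant w-\min_{u\in\Sigma}\operatorname{ord}_uG\leqslant a(f),$$

which proves the claim.

For the second assertion we use a cuspidal cubic, as in Steinberg's version [18] of Nagata's example. Let $v_j=(1,j,j^3)'$ and $\Gamma=\{(1,s,s^3):s\in\mathbb C\}$. Suppose a form $g$ of degree $m\geqslant1$ does not vanish identically on $\Gamma$. The polynomial $g(1,s,s^3)$ has degree at most $3m$, has no term in $s^{3m-1}$, and vanishes to order at least $\mu_j(g)$ at $s=j$. If $\sum_j\mu_j(g)\geqslant3m$, it would have exactly $3m$ roots, all positive and with sum zero. Therefore

$$\sum_j\mu_j(g)<3\deg g. \tag{3.8}$$

Let $\mathscr L_k$ be the space of real forms of degree $3k+1$ that vanish to order at least $k$ at all nine points. Counting linear conditions gives

$$\dim\mathscr L_k\geqslant\binom{3k+3}2-9\binom{k+1}2=3k+3.$$

A form vanishing on $\Gamma$ is divisible by the irreducible cubic $x_1^2x_3-x_2^3$, which vanishes to order one at each $v_j$. So if all of $\mathscr L_k$ vanishes on $\Gamma$, then $\dim\mathscr L_k\leqslant\dim\mathscr L_{k-1}$. Since the dimensions are unbounded, infinitely many $\mathscr L_k$ contain a form that does not vanish identically on $\Gamma$. Lemma 3 therefore applies with every $\xi_j=1/3$. A complete system would give (3.6), and summing over $j$ contradicts (3.8). ∎

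For generic loadings we use the classical action of Cremona transformations, in the form given by Mukai [12]. Assume $N>d\geqslant3$, and allow complex loadings and forms for the moment. A form has *class* $D=(m;\mu_1,\dots,\mu_N)\in\mathbb Z^{N+1}$ if it has degree $m$ and vanishes to order at least $\mu_j$ at each $v_j$. Call $D$ *effective* if some nonzero form has class $D$. In that case $m\geqslant0$.

Effectivity is a rank condition on a matrix of polynomials over $\mathbb Q$ in the loadings, so it is the same for all generic loadings. When the loadings are real, the forms of a given class are spanned by real forms.

Give $\mathbb R^{N+1}$ the bilinear form

$$D\cdot D'=(d-2)mm'-\sum_j\mu_j\mu_j',$$

of signature $(1,N)$. Let $\chi_j=1$ for $1\leqslant j\leqslant d$ and $\chi_j=0$ for $d<j\leqslant N$, extended with period $N$. Define

$$H=(1;0,\dots,0),\qquad R=(1;\chi_1,\dots,\chi_N),\qquad SD=D+(D\cdot R)R.$$

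Since $R\cdot R=-2$, the map $S$ is a reflection. Let $\mathscr W$ be the group of isometries generated by $S$ and the permutations of the $\mu_j$.

LEMMA 4. *The group $\mathscr W$ preserves the set of effective classes.*

*Proof.* This is clear for permutations. For $S$, take $v_1,\dots,v_d$ to be the standard basis. If $f\ne0$ has class $D$, its degree in $x_j$ is at most $m-\mu_j$. Hence

$$f^*(x)=f(1/x_1,\dots,1/x_d)\prod_{j\leqslant d}x_j^{m-\mu_j}$$

is a nonzero form, of degree $m+D\cdot R$. Its degree in $x_j$ is at most $m-\mu_j$, so it vanishes to order at least $\mu_j+D\cdot R$ at $v_j$ for $j\leqslant d$. For $j>d$ it vanishes to order at least $\mu_j$ at the coordinatewise reciprocal $1/v_j$. Thus $f^*$ has class $SD$ for the loadings $v_1,\dots,v_d,1/v_{d+1},\dots,1/v_N$, which are again generic. ∎

An *elliptic normal curve* is a smooth curve of genus one and degree $d$ that spans $\mathbb P^{d-1}(\mathbb C)$. Write $p_j$ for the projective point determined by $v_j$.

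LEMMA 5. *Suppose $(d-2)N=d^2$ and the loadings are generic. Then $p_1,\dots,p_N$ lie on an elliptic normal curve, and every such curve $\Gamma$ has the following properties.*

(a) *A nonconstant form $g$ that does not vanish identically on $\Gamma$ satisfies $\sum_j\mu_j(g)<d\deg g$.*

(b) *Every class in the orbit $\mathscr WH$ contains a form that does not vanish identically on $\Gamma$.*

*Proof.* An elliptic normal curve passes through $N$ general points when $(d-2)N\leqslant d^2$. This is the case of genus one and degree $d$ in Theorem 1.2 of Larson and Vogt [7]. The exceptional configurations lie in a proper subvariety that is defined over $\mathbb Q$ and invariant under projective transformations. Generic loadings avoid every such subvariety.

Let $h$ be the hyperplane class on $\Gamma$. We claim that there is no linear equivalence

$$mh\sim\sum_j\mu_jp_j\qquad\text{with }m\geqslant1. \tag{3.9}$$

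Elliptic normal curves form a family of dimension $d^2$, so the tuples $(\Gamma,p_1,\dots,p_N)$ form a family of dimension $d^2+N=N(d-1)$. A given relation (3.9) has some $\mu_j\ne0$, and it leaves finitely many choices for $p_j$ once the curve and the other points are fixed. The configurations admitting that relation therefore lie in a proper subvariety of $(\mathbb P^{d-1})^N$ of the kind just described. This proves the claim.

A form $g$ as in (a) cuts out a divisor of degree $d\deg g$ that contains $\sum_j\mu_j(g)p_j$. Equality of these divisors would give (3.9), so (a) follows.

We prove (b) by induction on word length in $\mathscr W$, for all generic loadings and all curves at once. It holds for $H$ and is preserved by permutations. By the construction in Lemma 4, it is enough to show that the involution $x\mapsto1/x$ takes $\Gamma$ to an elliptic normal curve through the transformed loadings.

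The coordinate $x_j$ cuts out a divisor $q_j+\sum_{i\leqslant d,\,i\ne j}p_i$. Since (3.9) is excluded, $q_j$ is none of the points $p_i$. The points $q_j$ are distinct, because the class of $q_j-p_j$ does not depend on $j$. On $\Gamma$, the map $x\mapsto1/x$ is given by $d$ sections of a line bundle of degree $d$, with divisors

$$p_j+\sum_{i\leqslant d,\,i\ne j}q_i,\qquad j=1,\dots,d.$$

At $q_j$ only the $j$th section is nonzero. The sections are therefore independent, and they embed $\Gamma$ as an elliptic normal curve. The image contains the coordinate points, as the images of the $q_j$, and the points $1/v_j$ for $j>d$. ∎

*Proof of Theorem 4.* Assume (i). If $N=d$, the basis of linear forms dual to the loadings gives (ii). If $d=2$, let $\ell_j$ be a nonzero linear form vanishing at $v_j$. Factoring a form as $f=h\prod_j\ell_j^{\mu_j(f)}$ and expanding $h$ shows that $x_1,x_2,\ell_1,\dots,\ell_N$ give (ii).

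Now let $N>d\geqslant3$. Condition (i) is equivalent to

$$\frac12+\frac1d+\frac1{N-d}>1. \tag{3.10}$$

Let the group $G=\{u:\sum u_jv_j=0\}$ act on polynomials in $t_1,\dots,t_N,z_1,\dots,z_N$ by $z_j\mapsto z_j+u_jt_j$, with the $t_j$ fixed. For a general subspace $G\subset\mathbb C^N$ of codimension $d$, the ring of invariants is finitely generated under (3.10). This is Theorem 1.3 of [1], together with the identification of the invariants with a Cox ring in [12]; see also [13]. Any two generic $G$ are conjugate under an automorphism of $\mathbb C$, so the result holds for ours. Taking real and imaginary parts of generators shows that it also holds over $\mathbb R$.

A polynomial that is homogeneous of degree $k_j$ in each pair $(t_j,z_j)$ has the form $t^kh(z_1/t_1,\dots,z_N/t_N)$, where $h$ has degree at most $k_j$ in its $j$th variable. It is invariant exactly when $h$ is invariant under translation by $G$. The invariants of multidegree $k$ are therefore

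$$t^kf\Big(\sum_jz_jv_j/t_j\Big),\qquad\deg_jf\leqslant k_j\ \text{ for all }j.$$

Choose multihomogeneous generators, and let $g_1,\dots,g_L$ be the corresponding polynomials on $\mathbb R^d$. Given $f\neq0$, take $k_j=\deg_jf$, expand its invariant in products of generators of multidegree $k$, and set every $t_j=1$. This expresses $f$ through products $g^\gamma$ with $\deg_jg^\gamma\leqslant\deg_jf$ for all $j$. By (2.3), (ii) holds.

Clearly (ii) implies (iii). It remains to find indices with no complete system when (i) fails, in which case $N>d\geqslant3$.

*Case 1: $(d-2)N=d^2$.* Let $\xi=(1;d/N,\dots,d/N)$. Then $\xi\cdot\xi=\xi\cdot R=0$, so $\mathscr W$ fixes $\xi$. Starting from $D_0=H$, obtain $D_{n+1}$ by permuting the $\mu_j$ of $D_n$ so that the $d$ smallest come first, and then applying $S$. Throughout,

$$D_n\cdot D_n=\xi\cdot D_n=d-2.$$

At each step the degree $m_n$ increases by

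$$(d-2)m_n-\sum_{j\leqslant d}\mu_j\geqslant(d-2)m_n-\frac dN\sum_{j\leqslant N}\mu_j=d-2,$$

so $m_n\to\infty$. The vector $D_n/m_n-\xi$ has first coordinate zero, and its square is $(d-2)(m_n^{-2}-2m_n^{-1})\to0$. Hence $D_n/m_n\to\xi$.

Take the indices equal. By Lemma 5(b), Lemma 3 applies with $\xi_j=d/N$ and with the cone over an elliptic normal curve through the $p_j$. A complete system would give $\sum_l\tau_l\sum_j\mu_j(g_l)\geqslant d\sum_l\tau_l\deg g_l$, contrary to Lemma 5(a).

*Case 2: $(d-2)N>d^2$.* Let $T$ be $S$ followed by the cyclic shift $(\mu_j)\mapsto(\mu_{j+1})$. This is a Coxeter element, as studied for $d=3$ by McMullen [8]. We read off the stable indices from its expanding eigenvector. For $\lambda>1$ put

$$\xi_j=(\lambda-1)\sum_{i\geqslant1}\lambda^{-i}\chi_{j+i}\in(0,1),\qquad\xi=(1;\xi_1,\dots,\xi_N).$$

As $\lambda\downarrow1$, each $\xi_j$ tends to $d/N$, so $\xi\cdot R$ tends to $d-2-d^2/N>0$. Since $\xi\cdot R$ is bounded and continuous in $\lambda$, we can fix $\lambda>1$ with $\xi\cdot R=\lambda-1$. The identity $\lambda\xi_j=\xi_{j+1}+(\lambda-1)\chi_{j+1}$ then says that $T\xi=\lambda\xi$. We take $\alpha_j=1-\xi_j$.

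Because $T$ is an isometry, it also has a real eigenvector $\zeta$ with eigenvalue $1/\lambda$, and $\xi\cdot\xi=\zeta\cdot\zeta=0$. In signature $(1,N)$ this implies that $\xi\cdot\zeta\ne0$, that $H\cdot\zeta\ne0$, and that the form is negative definite on $\{\xi,\zeta\}^\perp$. On that subspace all positive and negative powers of $T$ are uniformly bounded. It follows that

$$\lambda^{-n}T^nH\to b\,\xi,\qquad b=\frac{H\cdot\zeta}{\xi\cdot\zeta}\ne0. \tag{3.11}$$

The classes $T^nH$ are effective by Lemma 4, so $b>0$. If $D$ is effective, then so is $T^{-n}D$, and $T^nH\cdot D=H\cdot T^{-n}D\geqslant0$. Therefore

$$\xi\cdot D\geqslant0\qquad\text{for every effective }D. \tag{3.12}$$

Suppose there is a complete system. By (3.11), Lemma 3 applies with $\Gamma=\mathbb C^d$. It gives effective classes $D_l$ and $\tau_l>0$ such that $D=\sum_l\tau_lD_l=(1;\mu_1,\dots,\mu_N)$ has $\mu_j\geqslant\xi_j$ for all $j$. Then

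$$\sum_l\tau_l\,\xi\cdot D_l=\xi\cdot(D-\xi)=-\sum_j\xi_j(\mu_j-\xi_j)\leqslant0.$$

By (3.12), we must have $D=\xi$ and $\xi\cdot D_l=0$ for every $l$.

Each $D_l$ is therefore a multiple of $\xi$ plus a vector in $\{\xi,\zeta\}^\perp$. The integer vectors $T^{-n}D_l$, $n\geqslant0$, are bounded, so $T^nD_l=D_l$ for some $n\geqslant1$. Then $\zeta\cdot D_l=\zeta\cdot T^nD_l=\lambda^n\zeta\cdot D_l$, which forces $\zeta\cdot D_l=0$. Summing with weights $\tau_l$ gives $\zeta\cdot\xi=0$, a contradiction. ∎

## 4. APPLICATION TO FACTOR ANALYSIS

Suppose $X$ is full and $\alpha$-stable, $0<\alpha<2$. Every nonzero linear form has index $\alpha$, so the limits of the linear estimator in [10] do not depend on the spectral measure. The limits in Theorem 2 do.

Let $F$ list the monomials of degree $m\geqslant1$. By Theorem 1, a form of this degree has $a(f)=m/\alpha$ unless it vanishes on $\Sigma$, in which case $a(f)\leqslant(m-1)/\alpha$. The number of eigenvalues of order $n^{2m/\alpha+o(1)}$ is therefore the dimension of the space of forms of degree $m$ restricted to $\Sigma$. The span of the remaining eigenvectors converges almost surely, at rate $O(n^{-1/\alpha+\varepsilon})$, to the space of forms that vanish on $\Sigma$.

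Now take the model (2.2) with a common index and pairwise nonproportional loadings, and let $m\geqslant N$. A product of linear forms can vanish on any $N$ or fewer lines through the origin without vanishing on another prescribed line. Consequently exactly $N$ eigenvalues have the largest order, and the limiting equations cut out precisely the lines $\mathbb Rv_j$. The limits thus identify both the number of factors and their directions, including when $N>d$.

In the example of Section 1, take $F=(U^3,U^2V,UV^2,V^3)'$. The four estimates $2\log n/\log\lambda_{ni}$ tend to $1/2,1/3,1/3,1/3$, which reveals three factors. The first eigenvector tends, up to sign, to $(0,1,-1,0)'/\sqrt2$. This represents $UV(U-V)$, whose zero set consists of the three loading directions.

## 5. REMARKS

The proof of Theorem 1 shows that $E|f(X)|^r$ is finite exactly when the integral in (3.3) is finite. This criterion also applies to the limit $W$ of the normalized sample covariance matrix in [10, 11]. That matrix is almost surely positive definite, and it is full and operator stable on a space of symmetric matrices, with Lévy measure the image of $\phi$ under $x\mapsto xx'$. For positive definite $A$ we have $\det(A+xx')=\det A\,(1+x'A^{-1}x)$, and all minors of $xx'$ of order two or more vanish. So for $f=\det$, the function $\tilde f(xx')$ is comparable to $1+\|x\|^2$. Hence $\det W$ has finite moments of exactly the same positive orders as the trace of $W$, although it has degree $d$.

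The linear results of [10] hold throughout a generalized domain of attraction, while ours concern operator stable laws and their linear images. Some restriction is unavoidable, because the limit law does not determine polynomial indices. If $\alpha_1=\alpha_2=\alpha<\alpha_3<\min(2,2\alpha)$, then $(Z_1+Z_3,Z_2+Z_3)$ is attracted to $(Z_1,Z_2)$. By (2.3), the product of the coordinates has index $\alpha_3/2$ for the first vector and $\alpha$ for the second.

When $(d-2)N>d^2$, our proof supplies one vector of indices, up to a common factor, for which no complete system exists. Related obstructions to finite generation for points in the projective plane appear in Ciliberto *et al.* [2]. We have not determined all the index vectors for which a complete system fails to exist.
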